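# Linear Realizability of Policy Values in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies discounted zero-sum Markov games in which $d$ basis functions represent the value of every stationary policy, of either player, against a best response. For Markov decision processes, this assumption makes policy evaluation easy and policy iteration sample-efficient. We show that in games it does not make evaluation easy: estimating the value of the uniformly random policy can require exponentially many samples in $d$. Nevertheless, the game itself can be solved. With effective horizon $H$, we find $\epsilon$-optimal policies from $\tilde O(d^8H^6/\epsilon^2)$ samples of a generative model. Without a simulator, we obtain regret $\tilde O(d^4H\sqrt T)$ against an arbitrary opponent. These bounds do not depend on the numbers of states and actions, and they require neither linear transitions nor Bellman completeness. We also show that representing the policies of only one player is not enough.

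## 1 Introduction

Lagoudakis and Parr (2002) extended least squares policy iteration (LSPI) from Markov decision processes (MDPs) to zero-sum Markov games. The object that their policy iteration scheme approximates is $Q_\pi$, the value of the agent's policy $\pi$ against a minimizing opponent. Their experiments suggest that a good linear architecture leads to good play. We ask whether this holds in the most favorable case. *If the architecture represents the value of every policy exactly, can the game be learned from a small number of samples?*

For MDPs the answer is yes. Given a generative model, one can evaluate a policy by rollouts and least squares, and policy iteration then needs polynomially many samples (Lattimore, Szepesvári & Weisz, 2020). Weisz, György and Szepesvári (2023) removed the need for a simulator in finite-horizon MDPs. Representing only the optimal function $Q^*$ is not sufficient (Weisz, Amortila & Szepesvári, 2021).

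In a game, rollouts do not evaluate $\pi$ unless one already knows the best response to it. Error propagation bounds for games (Pérolat et al., 2015) take the evaluation error as given. Sample bounds with linear function approximation typically assume that transitions are linear in the basis functions (Xie et al., 2020; arXiv:2612.45316), or that the architecture is closed under Bellman operators (Jin, Liu & Yu, 2022; Huang et al., 2022). To our knowledge, it has not been determined whether representing policy values is enough by itself.

This paper shows that it is enough, provided that the policies of *both* players are represented. We give polynomial bounds for solving the game with a generative model (Theorem 6.1) and for playing it online (Theorem 6.2). The online bound appears to be new even for discounted MDPs in which only stationary policies are assumed representable.

The result does not come from policy evaluation. Under the same assumption, evaluating a single given policy can be exponentially hard (Theorem 4.1). This reverses the usual order of difficulty, and it rules out arguments that rely on learning best responses to arbitrary policies. Instead, we show that transitions into the states where actions matter have low rank, in a basis that the learner does not know. We then test each candidate value function for the low rank that would follow if it were correct.

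Our results concern samples. The algorithm searches a net of value functions and is not computationally efficient.

## 2 Markov Games

A game has finite sets of states $\mathcal S$, agent actions $\mathcal A$ and opponent actions $\mathcal O$. We write $x=(s,a,o)$. The transition probabilities are $P(x,s')$, the expected reward is $R(x)\in[-1,1]$, and the discount factor is $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$ and $(PV)(x)=\sum_{s'}P(x,s')V(s')$. Norms of functions are maximum norms.

For a function $Q(x)$, we regard $Q(s)$ as a matrix game with value $\operatorname{val}Q(s)$, and we fix optimal mixed actions $\pi_Q(s)$ and $\nu_Q(s)$ for it. A mixed action used as an argument denotes an expectation. The optimal values satisfy
$$Q^*=R+\gamma PV^*,\qquad V^*=\operatorname{val}Q^*.$$
The value of a stationary, possibly stochastic, policy $\pi$ of the agent is the unique solution of
$$Q_\pi=R+\gamma PV_\pi,\qquad V_\pi(s)=\min_o Q_\pi(s,\pi(s),o).$$
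For a policy $\nu$ of the opponent, $Q^\nu$ is defined in the same way with a maximum over $a$.

The *loss* of $\pi$ at $s$ is $V^*(s)-V_\pi(s)$. If $\|Q-Q^*\|\le\epsilon$, then $\min_oQ^*(s,\pi_Q(s),o)\ge V^*(s)-2\epsilon$. By contraction, $\pi_Q$ has loss at most $2H\epsilon$ in every state. The symmetric statement holds for $\nu_Q$.

A *joint rule* $\mu$ assigns to each state a distribution on $\mathcal A\times\mathcal O$, and $Q(s,\mu)$ is the resulting expectation of $Q(s)$. The rule $\mu_Q=\pi_Q\times\nu_Q$ satisfies $Q(s,\mu_Q)=\operatorname{val}Q(s)$.

We interpret discounting as termination. A *sample* at $x$ consists of a reward $r\in[-1,1]$ with mean $R(x)$ and a successor $s'$. With probability $1-\gamma$ the successor is a terminal symbol $\bot$, at which all value functions are zero. Otherwise it is drawn from $P(x,\cdot)$. A *generative model* supplies a sample at any requested $x$.

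## 3 Realizable Architectures

Let $\mathcal F$ be the span of $d$ known, linearly independent basis functions of $x$. We call $\mathcal F$ *realizable* if it contains $Q_\pi$ and $Q^\nu$ for all stationary $\pi$ and $\nu$. In particular, it then contains $Q^*$. In a symmetric game such as soccer, with an architecture closed under exchanging the players, either half of this assumption implies the other. When the opponent has one action, it is the usual assumption for MDPs.[^1]

[^1]: Finite-horizon problems fit this framework if we put the stage in the state, use a separate block of basis functions for each stage, and rescale the rewards. We do not improve the known exponents for finite-horizon MDPs.

The effect of using a joint rule $\mu$ on the next move, with optimal play afterwards, is measured by
$$D_\mu=\gamma P\big(V^*-Q^*(\cdot,\mu)\big).$$
For $\zeta\in[0,1]$, we call $\mathcal F$ *$\zeta$-adequate* if two conditions hold:

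- $Q^*$ is within $\zeta$ of $\mathcal F$.
- There is a linear space $\mathcal G$ of dimension at most $3d$ such that every $D_\mu$ is within $\zeta$ of $\mathcal G$.

This is the only property our algorithm uses. The space $\mathcal G$ is not known to the learner.

**Lemma 3.1** *For a matrix $M$, the function $p\mapsto\min_oM(p,o)$ on mixed actions takes every value between the smallest entry of $M$ and $\operatorname{val}M$.*

The function is continuous on a simplex. It attains the first value at a pure action and the second at an optimal one, which proves the lemma.

**Theorem 3.2** *A realizable architecture is $0$-adequate.*

Weisz, György and Szepesvári (2023) observed that a realizable finite-horizon MDP becomes linear once states with indifferent actions are skipped. Theorem 3.2 is a counterpart of that observation. The new difficulty is that the best response moves when the policy moves.

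**Proof:** Let $\mathcal S_1$ be the set of states where the smallest entry of $Q^*(s)$ is below $V^*(s)$. Write $(P_\mu Q)(x)=\sum_{s'}P(x,s')Q(s',\mu)$. We will find a single joint rule $\mu_1$ such that
$$P(\cdot,s)\in\mathcal F+P_{\mu_1}\mathcal F\qquad\text{for all }s\in\mathcal S_1.\tag{1}$$

We first construct a policy that can be improved at every state of $\mathcal S_1$. Choose $t>0$ with $t\le V^*(s)-\min_{a,o}Q^*(s,a,o)$ on $\mathcal S_1$. Consider the equations
$$W=V^*-t\ \text{ on }\mathcal S_1,\qquad W=\operatorname{val}(R+\gamma PW)\ \text{ elsewhere}.$$
They define a contraction that preserves the set $\{V^*-t\le W\le V^*\}$, so they have a solution in that set. Put $\bar Q=R+\gamma PW$, so that $Q^*-\gamma t\le\bar Q\le Q^*$. For $s\in\mathcal S_1$,
$$\min_{a,o}\bar Q(s,a,o)\le W(s)<V^*(s)-\gamma t\le\operatorname{val}\bar Q(s).$$
By Lemma 3.1, some policy $\pi$ has $\min_o\bar Q(s,\pi(s),o)=W(s)$ in every state. Then $V_\pi=W$ and $Q_\pi=\bar Q$, and therefore
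$$V_\pi(s)<\operatorname{val}Q_\pi(s)\qquad\text{for all }s\in\mathcal S_1.\tag{2}$$
Since $Q_\pi$ is continuous in $\pi$, (2) holds on a nonempty, relatively open set $U$ of policies.

Next we fix the best response. Every $\pi$ has a best response $\sigma:\mathcal S\to\mathcal O$ that is optimal from all states. For each $\sigma$, the policies to which it is such a response form a closed set. These finitely many closed sets cover $U$, so one of them contains a nonempty, relatively open set $U'\subseteq U$. Fix the corresponding $\sigma$ and any $\pi\in U'$, and put $\mu_1=\pi\times\sigma$.

Now take $s\in\mathcal S_1$. By (2), there is an action $a$ with
$$Q_\pi(s,a,\sigma(s))\ge\operatorname{val}Q_\pi(s)>Q_\pi(s,\mu_1).$$
Let $\pi'$ agree with $\pi$, except that at $s$ it plays $a$ with probability $\tau$ and follows $\pi(s)$ otherwise. For small $\tau>0$ we have $\pi'\in U'$ and, by continuity,
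$$c=\tau\big[Q_{\pi'}(s,a,\sigma(s))-Q_{\pi'}(s,\mu_1)\big]>0.$$
Put $\Delta=Q_{\pi'}-Q_\pi\in\mathcal F$. Since $\sigma$ is a best response to both policies,
$$V_{\pi'}-V_\pi=\Delta(\cdot,\mu_1)+c\,\mathbf 1_s.$$
Applying $\gamma P$ gives $\Delta=\gamma P_{\mu_1}\Delta+\gamma cP(\cdot,s)$, which proves (1).

Exchanging the players gives a rule $\mu_2$ for the set $\mathcal S_2$ of states where the largest entry of $Q^*(s)$ exceeds $V^*(s)$. Outside $\mathcal S_1\cup\mathcal S_2$ the matrix $Q^*(s)$ is constant, so $V^*(s)-Q^*(s,\mu)=0$ for every $\mu$. Thus every $D_\mu$ lies in $\mathcal G=\mathcal F+P_{\mu_1}\mathcal F+P_{\mu_2}\mathcal F$. ∎

This proof uses arbitrarily small perturbations, so it needs exact representation. Approximation error can be tolerated under a different hypothesis. A *one-move deviation* is a nonstationary policy that uses an arbitrary rule for its first decision and plays optimally afterwards. If the agent's rule is $p$, the value of this policy is $R+\gamma P\min_oQ^*(\cdot,p(\cdot),o)$.

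**Lemma 3.3** *If the values of all one-move deviations of both players are within $\zeta/4$ of $\mathcal F$, then $\mathcal F$ is $\zeta$-adequate.*

**Proof:** The function $Q^*$ is one of these values. Given $\mu$, let $f=Q^*(\cdot,\mu)$. By Lemma 3.1, the agent has a deviation with value $Q_1=R+\gamma P\min(f,V^*)$. Likewise, the opponent has one with value $Q_2=R+\gamma P\max(f,V^*)$. Then $D_\mu=2Q^*-Q_1-Q_2$, so we may take $\mathcal G=\mathcal F$. ∎

## 4 Limits of Realizability

Before describing the algorithm, we show what it cannot be expected to do.

**Theorem 4.1** *Let $\gamma\ge1/2$, $d\ge6$ and $\ell=\lfloor e^{(d-5)/100}\rfloor$. For each task below, an algorithm that succeeds with probability $2/3$ on all games with at most $d$ basis functions needs a budget of at least $\ell/6$ samples.*

*(a) Given a realizable architecture and a generative model, estimate the value of the uniformly random policy at the start state with error below $1/32$.*

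*(b) Given an architecture containing every $Q_\pi$ and a generative model, find a policy with loss below $1/32$ at the start state.*

*(c) Given a realizable architecture and control of both players along trajectories from the start state, find a policy with loss below $1/32$ at the start state.*

The construction adapts the hidden-action MDPs of Weisz, Amortila and Szepesvári (2021) and Wang, Wang and Kakade (2021). We give the hidden action to the opponent, and make it useful only for reaching a state where the agent might blunder.

**Proof:** Put $p=d-5$. Two random vectors in $\{\pm1\}^p$ have inner product exceeding $p/5$ in absolute value with probability at most $2e^{-p/50}$. Hence there are sign vectors $y_1,\dots,y_\ell$ with no such pair. The unit vectors
$$v_j=\big(\sqrt{3/8},\ \sqrt{5/(8p)}\,y_j\big)$$
have pairwise inner products in $[1/4,1/2]$. For $i,j\ge1$, set $c_{ij}=\langle v_i,v_j\rangle$ if $i\ne j$, and set $c_{jj}=0$ and $c_{0j}=1/2$.

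The states are $s_0,\dots,s_\ell$, a state $g$, and an absorbing state $z$. Play starts at $s_0$. The agent has two actions, which matter only at $g$. There a *safe* action pays $0$, the other pays $-1$, and both lead to $z$. All other rewards are zero.

The opponent's actions are $1,\dots,\ell$. In the game $G_0$, action $j$ leads from $s_i$ to $s_j$ with probability $c_{ij}/\gamma$, and otherwise to $z$. For $k\ge1$, the game $G_k$ differs only in action $k$, which leads from $s_i$ to $g$ with probability $c_{ik}$, and otherwise to $z$.

The basis consists of the $p+1$ coordinates of $(s_i,a,j)\mapsto c_{ij}v_j$, extended by zero, and an indicator for each agent action at $g$.

Suppose that $\pi$ plays the unsafe action with probability $u$. We claim that in $G_k$,
$$Q_\pi(s_i,a,j)=-\gamma u\,c_{ij}\langle v_j,v_k\rangle.\tag{3}$$
For $j=k$, the Bellman equation holds because $V_\pi(g)=-u$. For $j\ne k$, the product $c_{jj'}\langle v_{j'},v_k\rangle$ is at least $1/4$ when $j'=k$ and at most $1/4$ otherwise. So (3) gives $s_j$ the value $-\gamma u\langle v_j,v_k\rangle$, and the Bellman equation holds again. This proves (3), and in particular $V_\pi(s_0)=-\gamma u/2$.

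In $G_0$, every $Q_\pi$ vanishes outside $g$. In all of the games, every $Q^\nu$ vanishes outside $g$, since the agent's best response is safe. The architecture is therefore realizable in each game.

Run an algorithm with budget $T$ on $G_0$. Some action $k$ is sampled with probability at most $T/\ell$. The games $G_0$ and $G_k$ respond identically until that happens, so the two output distributions are within $T/\ell$ in total variation.

For (a), the value to be estimated is $0$ in $G_0$ and $-\gamma/4\le-1/8$ in $G_k$. No answer is correct for both, so $T/\ell\ge1/3$.

For (b), let both actions at $g$ pay $-1$. Add a new start state, with two more indicator basis functions. There the agent either accepts $-\gamma^2/4$ and moves to $z$, or moves to $s_0$ with reward zero. Now $Q_\pi=Q^*\in\mathcal F$ for every $\pi$. A policy that moves to $s_0$ with probability $q$ has loss $q\gamma^2/4$ in $G_k$ and $(1-q)\gamma^2/4$ in $G_0$. These cannot both be below $1/32$, so the same comparison gives $T/\ell\ge1/3$.

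For (c), trajectories in $G_0$ never reach $g$, so the output there does not depend on which action is safe. Choose the safe action so that the output has $u\ge1/2$ with probability at least $1/2$. In $G_k$, the loss is then at least $1/8$ with probability at least $1/2-T/\ell$. Hence $T/\ell\ge1/6$. ∎

The opponent has exponentially many actions in these examples. The upper bounds below allow any number of actions.

## 5 Elimination by Rank

We use the average Bellman error as a test for discarding value functions, following Jiang et al. (2017). Their analysis requires the errors of *all* candidates to form a matrix of low rank. Adequacy is a statement about $Q^*$ alone, and a wrong candidate may see differences between actions in states where there are none. We therefore add a second test, which requires each candidate to exhibit the low rank that $Q^*$ has.

Fix a budget of $T\ge2$ samples and a failure probability $\delta\in(0,1)$. Let $\mathcal N$ be a $(1/T)$-net of $\{Q\in\mathcal F:\|Q\|\le2H\}$ with $|\mathcal N|\le(5HT)^d$. As in Xie et al. (2020), working on a net avoids any need for $\mu_Q$ to be continuous in $Q$. The parameters are
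$$L=\ln\frac{12T^2|\mathcal N|}{\delta},\qquad\beta=5H\sqrt L+3\zeta\sqrt T,\qquad\eta=(2d+3)\beta,$$
$$m=3d(d+1),\qquad n=\lfloor m\log_2(1+4mT^2)\rfloor+1,\qquad\Gamma=\eta(1+\sqrt n).$$

Denote the samples by $(x_t,r_t,s'_t)$. For an interval $I$ of times, define
$$e_I(Q,\mu)=\frac1{\sqrt{|I|}}\sum_{t\in I}\big[Q(x_t)-r_t-Q(s'_t,\mu)\big].$$
This is affine in $Q$ when $\mu$ is fixed. When $\mu=\mu_Q$, it is a normalized sum of minimax Bellman errors.

The algorithm runs in epochs. A completed epoch $i$ leaves a record consisting of its time interval $I_i$ and a function $Q_i$. After $k$ epochs, the *candidate set* $\mathcal C_k$ consists of all $Q\in\mathcal N$ that pass two tests:

- **Residual test.** $|e_{I_i}(Q,\mu_Q)|\le\beta$ for all $i\le k$.
- **Rank test.** The matrix $\big(e_{I_i}(Q,\mu_{Q_j})\big)_{i,j\le k}$ is entrywise within $\beta$ of a matrix of rank at most $3d$.

Thus $\mathcal N=\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$.

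Epoch $k+1$ selects one or two *active* functions from $\mathcal C_k$ and collects samples. It ends as soon as an active $Q$ has $|e_I(Q,\mu_Q)|>\Gamma$, where $I$ is the epoch so far. That function is recorded as $Q_{k+1}$. The algorithm stops after $T$ samples, or if no candidate remains. The rules for selecting functions and samples are given in Section 6. The lemmas of this section hold for any such rules.

**Lemma 5.1** *If $\mathcal F$ is $\zeta$-adequate, there is a $Q^\circ\in\mathcal N$ with $\|Q^\circ-Q^*\|\le\zeta+1/T$ that, with probability at least $1-\delta/3$, belongs to every $\mathcal C_k$.*

**Proof:** A function $Q^\circ$ at this distance exists because $\|Q^*\|+\zeta\le2H$. For fixed $\mu$, the terms
$$Q^*(x_t)-r_t-Q^*(s'_t,\mu)-D_\mu(x_t)$$
are martingale differences with conditional range at most $4H$. Apply the Azuma–Hoeffding inequality, with a union bound over all intervals $I$ and all rules $\mu_Q$ for $Q\in\mathcal N\cup\{Q^*\}$. With probability at least $1-\delta/3$, all of them satisfy
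$$\Big|e_I(Q^*,\mu)-\frac1{\sqrt{|I|}}\sum_{t\in I}D_\mu(x_t)\Big|\le3H\sqrt L.\tag{4}$$

We have $D_{\mu_{Q^*}}=0$. Since $\operatorname{val}$ is a non-expansion, $e_I(Q^\circ,\mu_{Q^\circ})$ is within $2\zeta\sqrt T+2$ of $e_I(Q^*,\mu_{Q^*})$. So $Q^\circ$ passes the residual test.

For the rank test, choose $g_j\in\mathcal G$ within $\zeta$ of $D_{\mu_{Q_j}}$. The matrix with entries $|I_i|^{-1/2}\sum_{t\in I_i}g_j(x_t)$ has rank at most $3d$. By (4), its entries differ from $e_{I_i}(Q^\circ,\mu_{Q_j})$ by at most $3H\sqrt L+3\zeta\sqrt T+2\le\beta$. ∎

The next lemma is the standard determinant argument behind the eluder dimension of linear functions (Russo & Van Roy, 2013).

**Lemma 5.2** *Let $A$ be an $n\times n$ matrix of rank at most $m$, with entries bounded by $M$ in absolute value. Suppose that $|A_{ij}|\le\eta$ for $i<j$ and $|A_{jj}|\ge\eta\sqrt n$ for all $j$. Then*
$$2^n\le(1+nmM^2/\eta^2)^m.$$

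**Proof:** Choose a basis of rows that spans the largest volume. By Cramer's rule, $A_{ij}=u_i^{\mathsf T}w_j$ with $u_i\in[-1,1]^m$ and $w_j\in[-M,M]^m$. Put $\lambda=\eta^2/(mM^2)$ and $\Lambda_j=\lambda\,\mathrm{Id}+\sum_{i<j}u_iu_i^{\mathsf T}$.

Then $w_j^{\mathsf T}\Lambda_jw_j\le n\eta^2$, so the Cauchy–Schwarz inequality gives $u_j^{\mathsf T}\Lambda_j^{-1}u_j\ge1$. Hence $\det\Lambda_{j+1}\ge2\det\Lambda_j$. Finally, $\det\Lambda_1=\lambda^m$, and bounding the determinant by the trace gives $\det\Lambda_{n+1}\le(\lambda+n)^m$. ∎

Each candidate may pass the rank test with a different subspace. However, as long as the candidate set has not shrunk much, all candidates are bounded combinations of $d+1$ fixed ones. This gives them a common subspace, and with it a bound on the number of epochs.

**Lemma 5.3** *The algorithm begins at most $J=n\big((d+1)\log_2T+1\big)+1$ epochs.*

**Proof:** In the $(d+1)$-dimensional space $\mathbb R\times\mathcal F$, let
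$$\mathcal B=\{(\alpha,Q):|\alpha|\le1,\ \|Q\|\le2H\}.$$
Identify each candidate $Q$ with $(1,Q)$. Extend $e_I(\cdot,\mu)$ to a linear function on this space by replacing $r_t$ with $\alpha r_t$. It is bounded by $5H\sqrt T$ on $\mathcal B$, and hence by $\beta$ on $\mathcal B/T$.

Fix coordinates, and let $\omega_k$ be the largest absolute determinant of $d+1$ vectors from $\mathcal C_k\cup(\mathcal B/T)$. These sets decrease with $k$ and lie between $\mathcal B/T$ and $\mathcal B$. So $\omega_k$ is positive and nonincreasing, and it can fall by a total factor of at most $T^{d+1}$. It suffices to show that $\omega_{k+n}\le\omega_k/2$ whenever $k+n$ epochs are completed.

Suppose otherwise, and let $b_0,\dots,b_d$ attain $\omega_{k+n}$. (This is a barycentric spanner in the sense of Awerbuch and Kleinberg, 2008.) Let $i$ and $j$ range over $k+1,\dots,k+n$. Since $Q_j\in\mathcal C_k$, Cramer's rule gives
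$$(1,Q_j)=\sum_{h=0}^dc_{jh}b_h,\qquad|c_{jh}|\le\omega_k/\omega_{k+n}<2.$$
Consequently,
$$E_{ij}:=e_{I_i}(Q_j,\mu_{Q_j})=\sum_{h=0}^dc_{jh}\,e_{I_i}(b_h,\mu_{Q_j}).$$

For each $h$, the matrix $\big(e_{I_i}(b_h,\mu_{Q_j})\big)_{i,j}$ is entrywise within $\beta$ of a matrix of rank at most $3d$. If $b_h\in\mathcal C_{k+n}$, this follows from the rank test. If $b_h\in\mathcal B/T$, the zero matrix will do. Rescaling columns does not increase rank, so $E$ is entrywise within $2(d+1)\beta$ of a matrix $A$ of rank at most $m$.

For $i<j$, the residual test gives $|E_{ij}|\le\beta$, because $Q_j\in\mathcal C_{j-1}$. Thus $|A_{ij}|\le\eta$. The rule for ending an epoch gives $|E_{jj}|>\Gamma$, so $|A_{jj}|\ge\eta\sqrt n$. All entries of $A$ are bounded by $5H\sqrt T+\eta\le2\eta\sqrt T$. Also $n\le T$, since epochs are nonempty. Lemma 5.2 now gives $2^n\le(1+4mT^2)^m$, which contradicts the definition of $n$. ∎

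From here on, $\tilde O$ hides factors polylogarithmic in $d$, $H$, $T$ and $1/\delta$. Since $J=\tilde O(d^3)$ and $\Gamma=\tilde O(d^2\beta)$,
$$Z:=\Gamma\sqrt{JT}=\tilde O\big(d^4H\sqrt T+d^{7/2}\zeta T\big).$$
The number of epochs is at most $\min(J,T)\le\sqrt{JT}$, so a cost of $O(H)$ per epoch totals $O(Z)$.

The Bellman errors of an active function over an epoch $I$ sum to at most $\Gamma\sqrt{|I|}+5H$ in absolute value. By the Cauchy–Schwarz inequality, for any choice of an active function $Q$ in each epoch,
$$\sum_{\text{epochs }I}\Big|\sum_{t\in I}\big[Q(x_t)-r_t-\operatorname{val}Q(s'_t)\big]\Big|=O(Z).\tag{5}$$

## 6 Sample-Efficient Learning in Markov Games

The previous section bounds the Bellman errors that the algorithm can observe. It remains to collect samples in such a way that an inaccurate candidate must produce such errors.

### 6.1 Generative Model

At the start of an epoch, choose candidates $Q^+,Q^-$ and a point $\bar x$ that maximize $Q^+(\bar x)-Q^-(\bar x)$. The maximum is the diameter of the candidate set. Both functions are active.

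The epoch consists of repeated *runs*. A run begins with a sample at $\bar x$. It then follows $\pi_{Q^+}$ for the agent and $\nu_{Q^-}$ for the opponent, until $\bot$ is reached or the epoch ends. The output $\widehat Q$ is an active function of the last epoch.

**Theorem 6.1** *If $\mathcal F$ is $\zeta$-adequate, then with probability at least $1-\delta$,*
$$\|\widehat Q-Q^*\|=\tilde O\Big(\frac{d^4H^2}{\sqrt T}+d^{7/2}H\zeta\Big).$$
*In particular, if $\mathcal F$ is realizable, then $\tilde O(d^8H^6/\epsilon^2)$ samples yield stationary policies for both players with loss at most $\epsilon$ in every state.*

**Proof:** Work on the event of Lemma 5.1. Within an epoch, put $F=Q^+-Q^-$ and $G=\operatorname{val}Q^+-\operatorname{val}Q^-$. A run occupying times $t_0,\dots,t_1$ satisfies the identity
$$F(\bar x)=\sum_{t=t_0}^{t_1}\big[F(x_t)-G(s'_t)\big]+\sum_{t=t_0+1}^{t_1}\big[G(s_t)-F(x_t)\big]+G(s'_{t_1}).$$

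We sum this over all runs. The first terms are differences between the Bellman errors of $Q^+$ and $Q^-$, so they total $O(Z)$ by (5). The last term vanishes except possibly once per epoch, so it also contributes $O(Z)$.

For the middle terms, the rule $\mu=\pi_{Q^+}\times\nu_{Q^-}$ satisfies
$$Q^+(s,\mu)\ge\operatorname{val}Q^+(s),\qquad Q^-(s,\mu)\le\operatorname{val}Q^-(s).$$
Each middle term therefore has nonpositive conditional mean, and it is bounded by $8H$. With probability at least $1-\delta/3$, their total is at most $O(H\sqrt{T\ln(3/\delta)})=O(Z)$.

The candidate sets are nested and contain $Q^\circ$, so $F(\bar x)\ge\|\widehat Q-Q^\circ\|$ in every run. The number of runs is at least the number of occurrences of $\bot$. If $T\ge8H\ln(3/\delta)$, a Chernoff bound makes this at least $T/(2H)$, except with probability $\delta/3$. Hence $\|\widehat Q-Q^\circ\|=O(HZ/T)$. For smaller $T$, the same conclusion follows from $\|\widehat Q-Q^\circ\|\le4H$.

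Adding $\|Q^\circ-Q^*\|\le\zeta+1/T$ proves the first claim. The second follows from Theorem 3.2 and the loss bound in Section 2. ∎

### 6.2 Online Play

Now suppose that there is no simulator. The agent plays repeated games from a start state $s_0$, and a new game begins after each $\bot$. The opponent may choose its actions by any rule depending on the past, and the agent observes them after each move.

By Theorem 4.1(c), the agent cannot hope to learn a policy that is safe against every possible opponent. It can still secure the value of the game against the opponent it actually faces. In each epoch, it takes as its only active function a candidate $Q$ maximizing $\operatorname{val}Q(s_0)$, and it plays $\pi_Q$.

**Theorem 6.2** *Suppose that $\mathcal F$ is $\zeta$-adequate, and let $K$ be the number of games finished in $T$ moves. Against any opponent, with probability at least $1-\delta$,*
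$$KV^*(s_0)-\sum_{t=1}^Tr_t\le\tilde O\big(d^4H\sqrt T+d^{7/2}\zeta T\big).$$
*For a realizable architecture, the bound holds with $\zeta=0$.*

**Proof:** Work on the event of Lemma 5.1. Consider an epoch $I$ with active function $Q$, and put $V=\operatorname{val}Q$. Since $Q^\circ$ is a candidate, $V(s_0)\ge V^*(s_0)-\zeta-1/T$.

Let $K_I$ games finish during $I$. We have $s_{t+1}=s'_t$ unless $s'_t=\bot$, in which case $s_{t+1}=s_0$. Telescoping gives
$$K_IV(s_0)-\sum_{t\in I}r_t\le\sum_{t\in I}\big[Q(x_t)-r_t-V(s'_t)\big]+\sum_{t\in I}\big[V(s_t)-Q(x_t)\big]+4H.$$

Summed over epochs, the first and last terms on the right are $O(Z)$, by (5) and the bound on the number of epochs. The mixed action $\pi_Q(s_t)$ guarantees $V(s_t)$ against every $o_t$, so the middle terms have nonpositive conditional mean. Their total is at most $O(Z)$ with probability at least $1-\delta/3$. Replacing $V(s_0)$ by $V^*(s_0)$ costs at most $\zeta T+1$ in all. ∎

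## 7 Conclusions and Future Work

An architecture that represents the policy values of both players is sufficient for learning a zero-sum Markov game from polynomially many samples. One that represents the policy values of a single player is not. In contrast with MDPs, the guarantee does not come from policy evaluation, which can be exponentially harder than solving the game. It comes from the low rank of the transitions into states where the choice of action affects the optimal value.

The main open question is computational. With a generative model, policy iteration solves realizable MDPs in polynomial time given a suitable set of sampling points, and we do not know whether any algorithm does so for games. It is also open whether approximate representation of stationary policies suffices, since Lemma 3.3 uses one-move deviations. Finally, we have not tried to optimize the powers of $d$ and $H$.
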